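# Quantile TD with Linear Features: Divergence, Stability, and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile temporal-difference learning (QTD), the update behind QR-DQN, converges with lookup tables. We ask whether it shares the classical guarantee of TD: on-policy convergence with linear features. It does not. For every discount $\gamma$ and every number of quantiles, QTD can fail to converge with probability one, even when the features represent the true quantiles exactly. By weighing the force of the target against the force of the optimization step, we also show that linear QTD stays bounded on all on-policy problems if and only if $\gamma\le 1/4$. Below this threshold we obtain a finite-time error bound with approximation factor $1/(1-2\sqrt\gamma)$, which multi-step returns extend to any discount. Finally, we find the critical discount of on-policy linear TD for every convex loss. It is $2\sqrt{\mu L}/(\mu+L)$, where $\mu$ and $L$ are the extreme curvatures of the loss. Only quadratic losses are safe at all discounts.

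## 1 Introduction

Distributional reinforcement learning predicts the law of the return. One of its most widely used methods is QTD, which learns quantiles of the return by bootstrapped quantile regression [1, 2]. Rowland et al. [3] proved that tabular QTD converges. In applications, however, QTD is combined with function approximation.

For ordinary TD, the basic result beyond tables is that of Tsitsiklis and Van Roy [4]: linear features and on-policy data suffice for convergence. Linear categorical algorithms have an analogous guarantee [5, 6]. Linear QTD is a textbook algorithm [7, Chapter 9], but to our knowledge its convergence, and even its boundedness, have remained open.

We settle both questions with an idea of Asadi et al. [8]. They write TD as a sequence of problems $\min_w H(\theta,w)$ with a frozen target $\theta$. They prove convergence when an *optimization force*, the strong convexity in $w$, exceeds a *target force*, the sensitivity of the gradient to $\theta$. The quantile loss is neither strongly convex nor smooth, so their theorem does not cover it. We show that the comparison survives if both forces are measured between distributions, where their ratio is $2\sqrt\gamma$.

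This gives an exact stability threshold (Theorem 2) and an error bound (Theorem 3). Making the same comparison near the solution shows that convergence can fail at every discount (Theorem 5). It also shows exactly how much a different loss can help (Theorem 6).

## 2 Problem Setting

We consider a Markov reward process with a finite state set $\mathcal S$, bounded random rewards, discount $\gamma\in(0,1)$, and possibly a terminal state $\bot\notin\mathcal S$. Transitions $(s,r,s')$ are sampled independently with $s\sim d$. The distribution $d$ is positive and **on-policy**:
$$\sum_s d(s)P(s'\mid s)\le d(s')\qquad\text{for all }s'\in\mathcal S. \tag{1}$$
This covers stationary distributions of continuing tasks and visitation distributions of episodic tasks.

QTD estimates $m$ quantiles, at levels $\tau_i=(2i-1)/(2m)$, by
$$v_i(s;w)=\phi_i(s)^\top w,\qquad w\in\mathbb R^p,\qquad \phi_i(\bot)=0 .$$
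We assume that the vectors $\phi_i(s)$ span $\mathbb R^p$. This is the form of the last layer of an implicit quantile network [2] at fixed levels. The special case $v_i(s;w)=\phi(s)^\top w_i$, with $w=(w_1,\dots,w_m)$, is the one in [1, 7]. We call it **separate heads**. An *instance* consists of the process, $d$, $m$ and the features.

Let $\nu_w(s)$ be the uniform distribution on $v_1(s;w),\dots,v_m(s;w)$, and let $\nu^\star(s)$ be the law of the true return. We identify distributions with their distribution functions $\nu(s,x)$ and use the Cramér distance
$$\|\nu-\tilde\nu\|^2=\sum_s d(s)\int\big(\nu(s,x)-\tilde\nu(s,x)\big)^2dx .$$
The Bellman operator is $(\mathcal T\nu)(s,x)=\mathbb E[\nu(s',(x-r)/\gamma)\mid s]$, where $\nu(\bot)$ is the point mass at $0$. It fixes $\nu^\star$. Jensen's inequality, a change of variable and (1) give the known contraction [9, 5]
$$\|\mathcal T\nu-\mathcal T\tilde\nu\|\le\sqrt\gamma\,\|\nu-\tilde\nu\|. \tag{2}$$

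## 3 QTD as Iterative Optimization

The objective of QTD is
$$H(\theta,w)=\mathbb E\,\frac1{m^2}\sum_{i,j}\ell_i(\delta_{ij}),\qquad \delta_{ij}=r+\gamma v_j(s';\theta)-v_i(s;w).$$
Here $\ell_i(0)=0$, and the right derivative $\psi_i$ of $\ell_i$ depends on a width $c\ge0$:

- For $c=0$ we have the quantile loss, $\psi_i(\delta)=\tau_i-\mathbf 1\{\delta<0\}$.
- For $c>0$ we have the quantile Huber loss [1], $\psi_i(\delta)=|\tau_i-\mathbf 1\{\delta<0\}|\,\mathrm{clip}(\delta/c,-1,1)$.

The sampled update and its mean are
$$G(\theta,w)=\frac1{m^2}\sum_{i,j}\psi_i(\delta_{ij})\phi_i(s),\qquad g(\theta,w)=\mathbb E\,G(\theta,w).$$
Thus $-g(\theta,w)$ is a subgradient of the convex function $H(\theta,\cdot)$. Following [8], we study an exact and an inexact scheme.

> **Algorithm 1 (fitted QTD).** Choose $\theta^{t+1}\in\arg\min_w H(\theta^t,w)$.
>
> **Algorithm 2 (QTD with target period $K$).** Set $\theta^n=w^{K\lfloor n/K\rfloor}$ and, using a fresh transition, $w^{n+1}=w^n+\alpha_nG(\theta^n,w^n)$.

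Ordinary QTD is the case $K=1$. Unless stated otherwise, the step sizes are deterministic and positive, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

## 4 A Divergence Example for QTD

Take the episode $s_1\to s_2\to s_3\to\bot$ with zero rewards and one feature, whose values are $4,6,9$. The uniform distribution is on-policy, and $w=0$ is the true solution. With $m=1$ and $c=0$,
$$6H(\theta,w)=4\,\big|w-\tfrac32\gamma\theta\big|+6\,\big|w-\tfrac32\gamma\theta\big|+9\,|w| .$$
Two states pull $w$ toward the target $\frac32\gamma\theta$, and the third pulls it toward zero. Since $4+6>9$, the minimizer is $w=\frac32\gamma\theta$. Algorithm 1 therefore diverges from any $\theta^0\neq0$ when $\gamma>2/3$.

Under the squared loss the three weights would be $16,36,81$, and the minimizer would be $\frac{78}{133}\gamma\theta$. On-policy sampling protects TD because a state that supplies a large target also receives a large correction. The quantile loss caps that correction. With more quantiles the effect is stronger, because a few high quantiles at one state can lift many quantiles at its predecessor.

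## 5 Stability of Linear QTD

Write $D(w)=\|\nu_w-\nu^\star\|$. Let $v_{(1)}\le\dots\le v_{(m)}$ be the sorted predictions, and define
$$X(w)=\frac2m\,\mathbb E\sum_i\tau_i\big(v_{(i)}(s;w)-v_i(s;w)\big),\qquad \varepsilon(w)^2=D(w)^2+X(w).$$
The rearrangement inequality gives $X\ge0$. If the predicted quantiles are in order, then $X(w)=0$ and $\varepsilon(w)=D(w)$. We defer all proofs to the appendix.

**Proposition 1.** Let $c=0$. For all $\theta,w,u$,
$$\begin{aligned}2H(\theta,w)-2H(\theta,u)&=\|\nu_w-\mathcal T\nu_\theta\|^2-\|\nu_u-\mathcal T\nu_\theta\|^2+X(w)-X(u)\\&\ge D(w)^2-2\sqrt\gamma\,D(\theta)\big(D(w)+D(u)\big)-\varepsilon(u)^2 .\end{aligned}$$

The coefficient $1$ of $D(w)^2$ is the optimization force, and $2\sqrt\gamma$ is the target force. The discount at which they balance is the true threshold.

**Theorem 2.** Fix any $c\ge0$ and $K\ge1$.

(a) If $\gamma\le1/4$, the iterates of Algorithm 2 are almost surely bounded on every instance.

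(b) If $\gamma>1/4$, there is an instance with one parameter, deterministic transitions and a constant reward on which both algorithms diverge to infinity, almost surely and from every initial point.

(c) If $\gamma>1/2$, the same divergence occurs with separate heads and a single feature, for every $m\ge2$.

When the optimization force strictly dominates, the predictions are also accurate.

**Theorem 3.** Let $c=0$ and $\gamma<1/4$, and let $u\in\mathbb R^p$ be arbitrary. Algorithm 1 satisfies
$$D(\theta^{t+1})\le2\sqrt\gamma\,D(\theta^t)+\varepsilon(u).$$
If all $\|\phi_i(s)\|\le1$, then Algorithm 2 with a constant step size $\alpha$ satisfies
$$\frac1N\sum_{n<N}\mathbb E\,D(w^n)^2\le\frac1{(1-2\sqrt\gamma)^2}\left(\varepsilon(u)^2+\frac{\|w^0-u\|^2}{\alpha N}+\alpha K\right).$$

The bound requires no reward density, no projection step and no eigenvalue bound on the features.

Larger discounts can be handled by $J$-step QTD, which uses the targets $\sum_{t<J}\gamma^tr_t+\gamma^Jv_j(s_J;\theta)$.

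**Corollary 4.** The $J$-step version of Algorithm 2 is almost surely bounded on every instance if and only if $\gamma^J\le1/4$. If $\gamma^J<1/4$, Theorem 3 holds for the $J$-step algorithms with $\gamma^J$ in place of $\gamma$.

At $\gamma=0.99$, for example, the shortest lookahead that is always stable is $J=138$.

## 6 Convergence with Quantile and General Losses

### 6.1 The quantile loss

Bounded iterates need not converge. Near a solution, the force exerted by a state is proportional to the density of its target at the predicted quantile. States with little noise are thus overweighted, as they might be under off-policy sampling. No positive discount is small enough to offset this.

**Theorem 5.** Let $c=0$. For every $\gamma\in(0,1)$ and $m\ge1$ there is an instance with twelve states, four features and separate heads such that:

1. The span of the features contains the constant function.
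2. Some $w^\star$ gives the exact $\tau_i$-quantiles of the true return at every state, and $w^\star$ is the only solution of $g(w,w)=0$.
3. For every $K$ and every initial point, Algorithm 2 almost surely fails to converge.

### 6.2 General convex losses

Can a different loss restore convergence? We answer this for scalar predictions. Take $m=1$ and let $\ell:\mathbb R\to\mathbb R$ be any convex, non-affine loss, with right derivative $\psi$. Let $\mu$ and $L$ be the infimum and supremum of $(\psi(y)-\psi(x))/(y-x)$ over $x<y$. Define
$$\gamma_\ell=\frac{2\sqrt{\mu L}}{\mu+L}\quad\text{if }0<\mu\le L<\infty,\qquad\gamma_\ell=0\quad\text{otherwise.}$$

**Theorem 6.** (a) If $\gamma<\gamma_\ell$, then on every instance $g(w,w)=0$ has a unique solution $w^\star$. Algorithm 1 converges to it geometrically with ratio $\gamma/\gamma_\ell$. Algorithm 2 converges to it almost surely for every $K$.

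(b) If $\gamma>\gamma_\ell$, there is an irreducible chain with two features, sampled from its stationary distribution, on which Algorithm 2 almost surely fails to converge. This holds for every $K$ and every initial point.

### 6.3 Examples

- **Quadratic losses** are exactly those with $\gamma_\ell=1$. The guarantee of [4] therefore characterizes them.
- **The expectile loss** $|\tau-\mathbf 1\{\delta<0\}|\delta^2$ of risk-sensitive TD [10] has $\gamma_\ell=2\sqrt{\tau(1-\tau)}$. At $\tau=0.9$ this is $0.6$.
- **The Huber, quantile Huber and log-cosh losses** have $\mu=0$. They can fail at every discount.

## 7 Related Work

QTD was introduced by Dabney et al. [1]. Its tabular convergence is due to Rowland et al. [3], and Cheng et al. [11] recently gave a finite-sample analysis of QTD. The on-policy guarantees we know for incremental distributional TD with linear features [5, 6, 7] concern categorical representations. There the parameters determine probabilities linearly, whereas in QTD they move the atoms.

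The two-argument objective and the comparison of forces come from Asadi et al. [8]. Their condition is sufficient for convergence, and they accommodate the Huber loss by adding a strongly convex regularizer. Theorem 6 gives the exact on-policy threshold for each unregularized loss. It shows that the Huber loss does need some such modification. Patterson et al. [12] obtain sound algorithms for robust losses by replacing the TD update with a saddle-point method. Köse and Ruszczyński [13] prove convergence of a different, risk-averse linear TD method under a joint smallness condition on the discount and the risk measure.

Several of our tools are borrowed. The identity in Proposition 1 is a form of the link between quantile regression and the Cramér distance studied by Lhéritier and Bondoux [14]. Regret arguments for TD go back to Schapire and Warmuth [15]. The constant in Theorem 6 is that of the Kantorovich inequality. Lemma 8 adapts the two-stage escape argument of Pemantle [16]. Rotation also drives the counterexample for nonlinear approximators in [4], although ours uses linear features.

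## 8 Open Questions

1. For separate heads with $m\ge2$, Theorem 2 only places the stability threshold in $[1/4,1/2]$. What is its value as a function of $m$?
2. We assume independent samples. What replaces Theorem 3 along a single trajectory?
3. Is there a one-step modification of linear QTD that converges at every discount with a comparable error bound?

## 9 Conclusion

On-policy data and linear features do not make QTD convergent, even when the true quantiles are representable. They guarantee stability precisely when the effective discount is at most $1/4$. Both facts, and the critical discount of every convex loss, come from comparing the pull of the target with that of the optimization step.

## References

[1] W. Dabney, M. Rowland, M. G. Bellemare, R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.

[2] W. Dabney, G. Ostrovski, D. Silver, R. Munos. Implicit quantile networks for distributional reinforcement learning. *ICML*, 2018.

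[3] M. Rowland et al. An analysis of quantile temporal-difference learning. *JMLR*, 2024.

[4] J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

[5] M. G. Bellemare, N. Le Roux, P. S. Castro, S. Moitra. Distributional reinforcement learning with linear function approximation. *AISTATS*, 2019.

[6] Y. Peng et al. A finite sample analysis of distributional TD learning with linear function approximation. 2025.

[7] M. G. Bellemare, W. Dabney, M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

[8] K. Asadi, S. Sabach, Y. Liu, O. Gottesman, R. Fakoor. TD convergence: An optimization perspective. *NeurIPS*, 2023.

[9] M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.

[10] O. Mihatsch, R. Neuneier. Risk-sensitive reinforcement learning. *Machine Learning*, 2002.

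[11] Z. Cheng, X. Li, Y. Peng, Z. Zhang. A finite-sample analysis of quantile temporal-difference learning. arXiv:2608.27313, 2026.

[12] A. Patterson, V. Liao, M. White. Robust losses for learning value functions. *IEEE TPAMI*, 2023.

[13] Ü. Köse, A. Ruszczyński. Risk-averse learning by temporal difference methods with Markov risk measures. *JMLR*, 2021.

[14] A. Lhéritier, N. Bondoux. A Cramér distance perspective on quantile regression based distributional reinforcement learning. *AISTATS*, 2022.

[15] R. E. Schapire, M. K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 1996.

[16] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 1990.

[17] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*, 1971.

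## Appendix

We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on the samples drawn before step $n$. The letter $C$ denotes constants independent of time.

We use the Robbins–Siegmund theorem [17] in the following form. Let $V_n,Y_n\ge0$ be adapted, let $\beta_n\ge0$ be summable, and suppose $\mathbb E_nV_{n+1}\le(1+\beta_n)V_n-Y_n+\beta_n$. Then, almost surely, $V_n$ has a finite limit and $\sum Y_n<\infty$.

### Proof of Proposition 1

Fix $s$. Let $V\sim\nu_w(s)$ and $Y\sim(\mathcal T\nu_\theta)(s)$ be independent, and let primes denote independent copies. We have $\ell_i(\delta)=|\delta|/2+(\tau_i-\frac12)\delta$ and $\sum_i(\tau_i-\frac12)=0$. Hence twice the expected loss at $s$ equals
$$\mathbb E|V-Y|-\frac2m\sum_i(\tau_i-\tfrac12)v_i .$$
Writing $|x-y|=\int(\mathbf 1\{x\le t\}-\mathbf 1\{y\le t\})^2dt$ gives
$$\int(\nu_w-\mathcal T\nu_\theta)^2(s,x)\,dx=\mathbb E|V-Y|-\tfrac12\mathbb E|V-V'|-\tfrac12\mathbb E|Y-Y'|.$$
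Counting pairs gives $\frac12\mathbb E|V-V'|=\frac2m\sum_i(\tau_i-\frac12)v_{(i)}$. After averaging over $s$,
$$2H(\theta,w)=\|\nu_w-\mathcal T\nu_\theta\|^2+X(w)+\tfrac12\mathbb E|Y-Y'|.$$
The last term does not depend on $w$, which proves the identity.

Put $a=\nu_w-\nu^\star$, $b=\nu_u-\nu^\star$ and $t=\mathcal T\nu_\theta-\nu^\star$. Then
$$\|a-t\|^2-\|b-t\|^2=\|a\|^2-\|b\|^2-2\langle t,a-b\rangle .$$
By (2), $\|t\|\le\sqrt\gamma D(\theta)$. Cauchy–Schwarz and $X(w)\ge0$ give the inequality. ∎

### Proof of Theorem 2

**(a)** Let $H_0$ be the objective with $c=0$ and all rewards replaced by zero. The losses are 1-Lipschitz, and smoothing changes them by at most $c/2$. So $|H-H_0|\le\mathbb E|r|+c/2$. The function
$$h(w)=H_0(w,w)-H_0(w,0)$$
is continuous and positively homogeneous of degree one. We claim that it is positive for $w\ne0$.

In the zero-reward process, $\nu^\star=\nu_0$. Proposition 1 gives
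$$2h(w)\ge\|a\|^2-2\langle a,t\rangle,\qquad a=\nu_w-\nu_0,\quad t=\mathcal T\nu_w-\nu_0 .$$
Since $\|t\|\le\sqrt\gamma\|a\|\le\|a\|/2$, the right side is positive unless $t=a/2$. Let $M=\max_{s,i}|v_i(s;w)|$, which is positive because the features span $\mathbb R^p$. On $\{|x|>\gamma M\}$ the function $t$ vanishes, whereas $a$ is nonzero on an interval at a maximizing state. So $t\ne a/2$, and the claim follows.

By compactness, $h(w)\ge\kappa\|w\|$ for some $\kappa>0$. Since $H$ is convex in $w$ and uniformly Lipschitz in $\theta$,
$$-\langle g(\theta,w),w\rangle\ge H(\theta,w)-H(\theta,0)\ge\kappa\|w\|-C-C\|\theta-w\|.$$
The update $G$ is uniformly bounded, so $\|\theta^n-w^n\|$ is bounded by a constant. Hence there is $B$ with $\langle g(\theta^n,w^n),w^n\rangle\le0$ whenever $\|w^n\|\ge B$.

The function $V(w)=(\|w\|-B)_+^2$ has a 2-Lipschitz gradient. Therefore $\mathbb E_nV(w^{n+1})\le V(w^n)+C\alpha_n^2$, and $V(w^n)$ almost surely has a finite limit.

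**(b)** We use a chain $s_1\to\dots\to s_M\to\bot$ with uniform $d$ and constant reward $R>c$. Choose a rational $\beta\in(\frac12,\sqrt\gamma)$ and put $\rho=\beta^{-2}$, so that $\gamma\rho>1$. Choose $M$ with $(M-1)(2\beta-1)>1$.

Choose $m_1$ so that $m_k=m_1\beta^{k-1}$ is a positive integer for all $k\le M$. Put $m_{M+1}=0$ and $m=2m_1$. Call the top $m_k$ indices *active* at $s_k$. Let $\phi_i(s_k)=\rho^k$ for active $i$, and $\phi_i(s_k)=0$ otherwise.

With $\Delta=(R-c)/\rho^M$, we claim that for some $g_0>0$,
$$g(\theta,w)\ge g_0\quad\text{whenever}\quad w\le\gamma\rho\,\theta_++\Delta. \tag{3}$$

We have $\psi_i(\delta)\ge\tau_i-1+\mathbf 1\{\delta\ge c\}$. Also, the sum of $1-\tau_i$ over the top $m_k$ indices is $m_k^2/(2m)$. Suppose that at $s_k$ every active $i$ has at least $N_k$ indices $j$ with $\delta_{ij}\ge c$. Since $\rho^km_k^2=\rho m_1^2$,
$$Mm^2g(\theta,w)\ge\sum_{k=1}^M\rho^k\Big(m_kN_k-\frac{m_k^2}2\Big)=\rho m_1^2\sum_{k=1}^M\Big(\frac{N_k}{m_k}-\frac12\Big).$$
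Under the condition in (3) there are two cases.

- If $\theta\ge0$, every $j$ active at the next state has $\delta_{ij}=R+\rho^k(\gamma\rho\theta-w)\ge c$. Take $N_k=m_{k+1}$. The last sum is $(M-1)(\beta-\frac12)-\frac12>0$.
- If $\theta<0$, every $j$ inactive at the next state has $\delta_{ij}=R-\rho^kw\ge c$. Take $N_k=m-m_{k+1}\ge m_k$. The last sum is at least $M/2$.

This proves (3). For Algorithm 1, convexity then gives $\theta^{t+1}\ge\gamma\rho\,\theta^t_++\Delta$, so $\theta^t\to\infty$.

For Algorithm 2, $|w^n-\theta^n|\le\Delta$ for all large $n$, and so (3) applies at all such steps. The martingale $\sum\alpha_n(G-g)$ is bounded in $L^2$ and converges. Since $\sum\alpha_ng_0=\infty$, we get $w^n\to\infty$ almost surely.

**(c)** Use a chain of the same form, with $\phi(s_k)=\rho^k$ and $\max(1/\gamma,3/2)<\rho<2$. For large $M$, the sum $S=\sum_{k<M}\rho^k$ satisfies $\rho^M<S<2\rho^M$. Define $\Delta$ as before.

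We verify (3) for the top head, whatever the other heads are. If $N_k$ counts the indices $j$ with $\delta_{mj}\ge c$ at $s_k$, then
$$Mm^2g_m(\theta,w)\ge\sum_k\rho^k(N_k-\tfrac12).$$
Suppose $w_m\le\gamma\rho(\theta_m)_++\Delta$.

- If $\theta_m\ge0$, the index $j=m$ counts for every $k<M$. The sum is at least $(S-\rho^M)/2>0$.
- If $\theta_m<0$, then $N_M=m\ge2$. The sum is at least $(3\rho^M-S)/2>0$.

Since $H(\theta,\cdot)$ is a sum over heads, the rest of the proof of (b) applies to the top head. ∎

### Proof of Theorem 3

For Algorithm 1, take $w=\theta^{t+1}$ and $\theta=\theta^t$, and use the notation $a,b,t$ from the proof of Proposition 1. Minimality gives $\|a-t\|^2\le\|b-t\|^2+X(u)$. Hence $\|a-t\|\le\|t\|+\varepsilon(u)$, and
$$\|a\|\le2\|t\|+\varepsilon(u)\le2\sqrt\gamma D(\theta)+\varepsilon(u).$$

For Algorithm 2, we have $\|G\|\le1$, so convexity gives
$$\mathbb E_n\|w^{n+1}-u\|^2\le\|w^n-u\|^2-2\alpha\big[H(\theta^n,w^n)-H(\theta^n,u)\big]+\alpha^2 .$$
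The objective is $\gamma$-Lipschitz in its first argument, and $\|\theta^n-w^n\|\le\alpha(K-1)$. Replacing $\theta^n$ by $w^n$ therefore changes the bracket by at most $2\gamma\alpha(K-1)$. Summing, and using $1+4\gamma(K-1)\le K$, we obtain
$$\frac2N\sum_{n<N}\mathbb E\big[H(w^n,w^n)-H(w^n,u)\big]\le\frac{\|w^0-u\|^2}{\alpha N}+\alpha K=:\Delta .$$
Let $\bar D^2=\frac1N\sum_{n<N}\mathbb ED(w^n)^2$ and $\bar\varepsilon^2=\varepsilon(u)^2+\Delta$. Proposition 1, Jensen's inequality and $D(u)\le\bar\varepsilon$ yield
$$0\ge(1-2\sqrt\gamma)\bar D^2-2\sqrt\gamma\,\bar D\bar\varepsilon-\bar\varepsilon^2=\big((1-2\sqrt\gamma)\bar D-\bar\varepsilon\big)(\bar D+\bar\varepsilon).$$
This is the stated bound. ∎

### Proof of Corollary 4

The $J$-step transitions form a reward process with discount $\gamma^J$ and the same $\nu^\star$. Iterating (1) shows that $d$ remains on-policy. This gives the positive statements.

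If $\gamma^J>1/4$, build the chain of Theorem 2(b) for discount $\gamma^J$, and replace each state by $J$ consecutive copies with the same features. In $J$ steps, a copy of $s_k$ reaches a copy of $s_{k+1}$, or $\bot$ if $k=M$. The discounted reward collected is at least $R$, so the proof of (3) still applies. ∎

### Two lemmas for the counterexamples

We identify $\mathbb R^2$ with $\mathbb C$ and keep the real inner product. For $N\ge3$, let $e_k=\exp(2\pi\mathrm ik/N)$, and let $\operatorname{avg}_k$ denote the average over $k$ modulo $N$. Then
$$\operatorname{avg}_ke_k=0,\qquad\operatorname{avg}_k\langle y,e_k\rangle e_k=y/2.$$

**Lemma 7.** If $f$ is nondecreasing and $y\ne0$, then $\Psi=\operatorname{avg}_kf(\langle y,e_k\rangle)e_k$ is either zero or within angle $\pi/N$ of $y$.

*Proof.* Consider a line through $0$ whose angle is a multiple of $\pi/N$. Let $\xi$ be a unit normal with $\langle y,\xi\rangle\ge0$. The reflection $Q$ in this line permutes the $e_k$, so
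$$2\langle\Psi,\xi\rangle=\operatorname{avg}_k\big(f(\langle y,e_k\rangle)-f(\langle y,Qe_k\rangle)\big)\langle e_k,\xi\rangle .$$
Every term is nonnegative, because $\langle y,e_k-Qe_k\rangle=2\langle y,\xi\rangle\langle e_k,\xi\rangle$. Apply this to the two lines bounding a closed sector of angle $\pi/N$ that contains $y$. It follows that $\Psi$ lies in the same sector. ∎

**Lemma 8.** Suppose that $g$ is locally Lipschitz and that $w^\star$ is the only solution of $g(w,w)=0$. Let $Z$ be a coordinate projection with $Zw^\star=0$. Suppose that for some $\sigma>0$ and all $\theta,w$ in a bounded neighborhood $\mathcal U$ of $w^\star$,
$$\langle Zw,Zg(w,w)\rangle\ge0,\qquad\mathbb E\|ZG(\theta,w)\|^2\ge\sigma^2 .$$
Then Algorithm 2 almost surely fails to converge.

*Proof.* The update $G$ is bounded on bounded sets. By stopping on leaving large balls, $\sum\alpha_n(G-g)$ converges almost surely on the event that the iterates are bounded. Since $\sum\alpha_n=\infty$, a limit of the iterates must solve $g(w,w)=0$. So it suffices to show that, for each $n_0$, the event
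$$A=\{w^k\to w^\star\text{ and }w^k\in\mathcal U\text{ for all }k\ge n_0\}$$
is null. We prove that $\mathbb P_n(A)$ is bounded away from $1$, uniformly over large multiples $n$ of $K$. Lévy's zero–one law then gives $\mathbb P(A)=0$.

Let $\varrho^2=\sum_{k\ge n}\alpha_k^2$, which tends to zero with $n$. Let $T$ be the first $k\ge n$ with $w^k\notin\mathcal U$, and let $M$ bound $\|G\|$ on $\mathcal U\times\mathcal U$. Write $z_k=Zw^k$, $G_k=G(\theta^k,w^k)$ and $\Delta_k=\|w^k-\theta^k\|$. Summing over target periods gives
$$\sum_{n\le k<T}\alpha_k\Delta_k\le MK\varrho^2.$$
Let $\hat z_k=z_k/\|z_k\|$, with $\hat z_k=0$ if $z_k=0$. For $n\le k<T$, the hypotheses give
$$\mathbb E_k\langle\hat z_k,ZG_k\rangle\ge-C\Delta_k. \tag{4}$$

*Step 1: the noise moves the iterate away.* Let $T_1$ be the first $k\ge n$ with $\|z_k\|\ge\sigma\varrho/2$ or $k=T$. Put $q=\mathbb P_n(T_1<\infty)$. If $T_1=n$, then $q=1$. Otherwise, for $n\le k<T_1$,
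$$\mathbb E_k\|z_{k+1}\|^2\ge\|z_k\|^2-C\varrho\,\alpha_k\Delta_k+\sigma^2\alpha_k^2 .$$
Moreover $\|z_{T_1}\|\le(\sigma/2+M)\varrho$ when $T_1$ is finite, since $\alpha_k\le\varrho$. Summing up to $T_1$ gives
$$\sigma^2\varrho^2/4+(\sigma/2+M)^2\varrho^2q\ge\sigma^2\varrho^2(1-q)-C\varrho^3 .$$
For large $n$ this forces $q\ge q_0$, where $q_0>0$ is a constant.

*Step 2: the iterate may never return.* If $T_1=T<\infty$, then $A$ fails. Suppose $T_1<T$, and condition on the past at time $T_1$. Convexity of the norm gives
$$\|z_{k+1}\|\ge\|z_k\|+\alpha_k\langle\hat z_k,ZG_k\rangle .$$
Let $W$ be the sum, over $T_1\le k<T$, of the centered increments $\alpha_k(\langle\hat z_k,ZG_k\rangle-\mathbb E_k\langle\hat z_k,ZG_k\rangle)$. It has mean zero and variance at most $M^2\varrho^2$.

On $A$ we have $T=\infty$ and $z_k\to0$. By (4), this requires $W\le-\sigma\varrho/2+C\varrho^2\le-\sigma\varrho/4$ for large $n$. The one-sided Chebyshev inequality bounds the probability of this by $q_1=M^2/(M^2+\sigma^2/16)<1$.

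Together, the two steps give $\mathbb P_n(A)\le1-q_0(1-q_1)$. ∎

### Proof of Theorem 5

*The instance.* Take $N=6$, $b=100m/\gamma$ and $h=b^{-2}$, so that $h<\gamma/(10m)$. The states are $A_k$ and $B_k$ for $k$ modulo $6$, and $d$ is uniform.

- $A_k$ moves to $B_{k+1}$ with reward uniform on $[-h,h]$.
- $B_k$ terminates with reward uniform on $[0,1]$.

The features are $\phi(A_k)=(1,0,e_k)$ and $\phi(B_k)=(0,1,be_k)$, which gives claim 1. Writing $w_i=(x_i,y_i,z_i)\in\mathbb R\times\mathbb R\times\mathbb C$, we have
$$v_i(A_k)=x_i+\langle z_i,e_k\rangle,\qquad v_i(B_k)=y_i+b\langle z_i,e_k\rangle .$$
The return from $A_k$ has distribution function $t/\gamma$ for $t\in[h,\gamma-h]$. Hence $w_i^\star=(\gamma\tau_i,\tau_i,0)$ gives all the true quantiles.

Let $U$ and $U_h$ be the distribution functions of the uniform laws on $[0,1]$ and $[-h,h]$. Define
$$p_{ik}=\tau_i-\frac1m\sum_jU_h\big(v_i(A_k)-\gamma v_j(B_{k+1})\big),\qquad q_{ik}=\tau_i-U\big(v_i(B_k)\big).$$
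The $i$th block of $2m\,g(w,w)$ is
$$\big(\operatorname{avg}_kp_{ik},\ \operatorname{avg}_kq_{ik},\ \operatorname{avg}_k(p_{ik}+bq_{ik})e_k\big). \tag{5}$$
At $w^\star$, every $p_{ik}$ and $q_{ik}$ is zero.

*Uniqueness.* Suppose that (5) vanishes for all $i$. Fix $i$ and put $u_k=U(v_i(B_k))$. Then $\operatorname{avg}_ku_k=\tau_i$. Since $|p_{ik}|\le1$, also $|\operatorname{avg}_ku_ke_k|\le1/b$.

We compute $\langle z_i,\operatorname{avg}_ku_ke_k\rangle$ by pairing opposite directions. Each pair contributes $\frac16(u_k-u_{k+3})\langle z_i,e_k\rangle\ge0$. The pair that maximizes $\langle z_i,e_k\rangle$ contributes at least $(\max u-\min u)|z_i|/12$. Therefore
$$\max u-\min u\le\frac{12}b<\frac1{2m},$$
and this is trivially true if $z_i=0$. So all $u_k$ lie in $(0,1)$, which means $u_k=v_i(B_k)$. It follows that, for every $i$,
$$y_i=\tau_i,\qquad b|\langle z_i,e_k\rangle|\le0.06\,\gamma/m,\qquad\operatorname{avg}_kbq_{ik}e_k=-b^2z_i/2 .$$

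The argument of the $j$th term of $p_{ik}$ is thus within $0.12\,\gamma/m$ of $x_i-\gamma\tau_j$. If $x_i-\gamma\tau_i\ge\gamma/(4m)$, all terms with $j\le i$ equal $1$. Then $p_{ik}<0$ for every $k$, contradicting (5). The opposite deviation is excluded in the same way.

Hence $|x_i-\gamma\tau_i|<\gamma/(4m)$. The terms with $j<i$ now equal $1$, and those with $j>i$ equal $0$. This leaves
$$m\,p_{ik}=\tfrac12-U_h\big(x_i-\gamma\tau_i-\langle\lambda z_i,e_k\rangle\big),\qquad\lambda=\gamma b\,e^{-\mathrm i\pi/3}-1. \tag{6}$$
Here $\operatorname{Re}\lambda=50m-1$ and $\arg\lambda\in(-\pi/2,-\pi/3)$.

Suppose $z_i\ne0$. By Lemma 7, $\operatorname{avg}_kp_{ik}e_k$ is zero or within angle $\pi/6$ of $\lambda z_i$. It cannot then equal $b^2z_i/2$, as (5) requires. So $z_i=0$, and (5) and (6) give $x_i=\gamma\tau_i$. This proves claim 2.

*Repulsion.* Near $w^\star$, formula (6) holds and both distribution functions are evaluated in their linear ranges. So the $z_1$-component of $g(w,w)$ is exactly
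$$\frac1{4m}\Big(\frac{\lambda}{2hm}-b^2\Big)z_1=\frac{b^2}{4m}\Big(\frac\lambda{2m}-1\Big)z_1 .$$
The multiplier has positive real part.

Whenever a state $B_k$ is sampled, the $z_1$-component of $G$ has norm at least $b/(2m^2)$. The rewards have bounded densities, so $g$ is Lipschitz. Lemma 8 with $Zw=z_1$ gives claim 3. ∎

### Proof of Theorem 6

**(a)** Put $\lambda=\mu L/(\mu+L)$ and $\eta=\gamma/\gamma_\ell<1$. For $a\in[\mu,L]$ and real $y,y'$,
$$a\,y(y-\gamma y')\ge\lambda(y^2-\eta^2y'^2). \tag{7}$$
Indeed, the difference is a quadratic form with positive diagonal. It is nonnegative when $a^2\gamma^2\le4\lambda\eta^2(a-\lambda)$, and this condition simplifies to $(a-\mu)(L-a)\ge0$.

Write $\|w\|_d^2=\mathbb E\,v(s;w)^2$. Apply (7) with $y=v(s;w-\tilde w)$, with $y'=v(s';\theta-\tilde\theta)$, and with $a$ the slope of $\psi$ between the two TD errors. Using (1), we get
$$\big\langle g(\tilde\theta,\tilde w)-g(\theta,w),\,w-\tilde w\big\rangle\ge\lambda\big(\|w-\tilde w\|_d^2-\eta^2\|\theta-\tilde\theta\|_d^2\big). \tag{8}$$
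Thus $w\mapsto-g(w,w)$ is strongly monotone. It is also Lipschitz, so it has a unique zero $w^\star$. In Algorithm 1 we have $g(\theta^t,\theta^{t+1})=0$, and (8) gives
$$\|\theta^{t+1}-w^\star\|_d\le\eta\|\theta^t-w^\star\|_d .$$

For Algorithm 2, let $\bar\alpha_t$ be the sum of the step sizes in period $t$, and let $V_t=\|w^{tK}-w^\star\|^2$. Then $\sum\bar\alpha_t=\infty$ and $\sum\bar\alpha_t^2<\infty$.

The map $G$ is Lipschitz, uniformly over samples. So during period $t$ the iterate moves by at most $C\bar\alpha_t(1+\sqrt{V_t})$. Evaluating all updates of the period at $(w^{tK},w^{tK})$ therefore changes their weighted sum by at most $C\bar\alpha_t^2(1+\sqrt{V_t})$. By (8), for some $\kappa>0$,
$$\mathbb E_{tK}V_{t+1}\le(1+C\bar\alpha_t^2)V_t-\kappa\bar\alpha_tV_t+C\bar\alpha_t^2 .$$
Robbins–Siegmund gives $V_t\to0$, and hence $w^n\to w^\star$ almost surely.

**(b)** The function $\psi$ is right-continuous, and its continuity points are dense. Since $\gamma>\gamma_\ell$, we can therefore choose bounded intervals $I_1,I_2$ whose endpoints are continuity points and across which $\psi$ has slopes $a_1>0$ and $a_2\ge0$ with
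$$\gamma(a_1+a_2)>2\sqrt{a_1a_2}.$$
This allows us to choose $b>0$, and then a unit complex number $\omega$ near $1$ with $\operatorname{Im}\omega>0$, such that
$$\gamma b(a_1+a_2)\operatorname{Re}\omega>a_1+b^2a_2. \tag{9}$$
Put $\lambda_1=\gamma b\bar\omega-1$ and $\lambda_2=\gamma\bar\omega-b$. Both lie in the open lower half-plane.

Take a large prime $N$, and replace $\omega$ by the nearest $N$th root of unity $e_l$. For $N$ large enough, (9) still holds and
$$\arg\lambda_1,\ \arg\lambda_2\in(-\pi+\pi/N,\,-\pi/N).$$

The states are $A_k$, with feature $e_k$, and $B_k$, with feature $be_k$.

- $A_k$ moves to $B_{k+l}$ with reward uniform on $I_1$.
- $B_k$ moves to $A_{k+l}$ with reward uniform on $I_2$.

The chain is a single cycle, so its stationary distribution is uniform.

Let $f_j(t)$ be the average of $\psi(r+t)$ over $r\in I_j$. This function is nondecreasing and locally Lipschitz, with $f_j'(0)=a_j$. Consequently $g$ is locally Lipschitz, and
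$$2g(w,w)=\operatorname{avg}_kf_1(\langle\lambda_1w,e_k\rangle)e_k+b\operatorname{avg}_kf_2(\langle\lambda_2w,e_k\rangle)e_k .$$
This vanishes at $w=0$.

For $w\ne0$, Lemma 7 shows that each of the two terms is zero or lies in the open half-plane $\{y:\operatorname{Im}(y/w)<0\}$. The first term is not zero. Indeed, with $t_k=\langle\lambda_1w,e_k\rangle$, its inner product with $\lambda_1w$ is $\operatorname{avg}_k(f_1(t_k)-f_1(0))t_k$, which is positive because $a_1>0$. So $0$ is the only zero of $g(w,w)$.

Near the origin,
$$g(w,w)=\tfrac14(a_1\lambda_1+ba_2\lambda_2)w+o(|w|),$$
and the multiplier has positive real part by (9).

Finally, $\psi$ is nonzero near at least one endpoint of $I_1$. So the average of $\psi(r+t)^2$ over $I_1$ is bounded away from zero for small $t$, and so is $\mathbb E\|G\|^2$ near the origin. Lemma 8, with $Z$ the identity, completes the proof. ∎
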